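\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\wopt}{w_{\mathrm{opt}}}
\newcommand{\wT}{w_{\mathrm{T}}}
\newcommand{\whull}{w_{\mathrm{hull}}}
\newcommand{\wpole}{w_{\mathrm{pole}}}

\title{The Taylor Cap Returns under Composition:\\
Width Limits for Every Abstraction Basis in\\
Coefficient-Sum Polynomial Zonotope Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Alanwar showed that the complex poles of a gate cap the width a
Taylor abstraction can certify, while a Chebyshev abstraction certifies
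every width. We determine how much of this gain survives when gates are
composed. We study polynomial-zonotope propagation that keeps its input
factors, does not split sets, and bounds discarded terms and remainder
products by coefficient sums. The gates are meromorphic and
nonpolynomial; the abstracting polynomials and all degrees are arbitrary.
If all remainders can be made arbitrarily small, then every gate argument
must be holomorphic on the complex polydisc of the same width. The cap
therefore returns for every basis: for $\tanh(\tanh x)$ the best
half-width at tolerance $\eps$ is $\pi/2+\Theta(1/\log(1/\eps))$. For loops
whose gate outputs can be solved for linearly from gate arguments, and
given tight real ranges, we find the optimal width at vanishing tolerance
exactly. In every dimension it is at most $3+2\sqrt2$ times the width
certified by Taylor expansion along the nominal trajectory, and this
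constant is sharp. On a globally contracting one-neuron loop the two
widths coincide. Beyond that width, at small fixed tolerance, the degree
must grow exponentially with the horizon even if remainder products are
handled ideally.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reachability tool carries a set through a long sequence of nonlinear
operations. Taylor models \cite{berz} and sparse polynomial zonotopes
\cite{spz} store each variable as a polynomial in the uncertain inputs plus
a remainder. At a nonlinear primitive, which we call a \emph{gate}, they
substitute a polynomial for the gate and add its error to the remainder.
Xie and Alanwar \cite{xa} proved a dichotomy for this substitution. Taylor
polynomials stop at the distance to the nearest complex pole, which is
$\pi/2$ for $\tanh$ at the origin. Chebyshev interpolants reach every width
and every tolerance. They propose to change only this step and to leave the
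set arithmetic as it is.

The dichotomy concerns one gate. On closed loops the width gains measured in
\cite{xa} are at most $1.67$, and on the gated benchmarks both bases
meet a common ceiling at high degree, which is attributed there to
wrapping. One might hope that higher degrees, or polynomials better
suited to the arithmetic than Chebyshev's, would bring the unbounded scalar
gain to closed loops. This paper optimizes over all such choices.

Two gates already show the obstacle. A polynomial that is very close to
$\tanh$ on $[-w,w]$, with $w>\pi/2$, is very large somewhere on the complex
disc of radius $w$. For one gate this does no harm. The next gate, however,
multiplies the first remainder by powers of that polynomial, and a
coefficient sum bounds these products on the whole disc. Shrinking the first
remainder enlarges the polynomial further. We show that the remainder loses
this race for every choice of the two polynomials.

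\paragraph{Contributions.}
The results concern meromorphic nonpolynomial gates and the unsplit
coefficient-sum arithmetic of Section~\ref{sec:setup}, with tight real
ranges available to every basis.
\begin{enumerate}
\item \textbf{A cap for every basis} (Section~\ref{sec:cap}): vanishing
remainders force every gate argument to be holomorphic on a polydisc. For
two $\tanh$ gates, the best possible excess over the Taylor cap at
tolerance $\eps$ has order exactly $1/\log(1/\eps)$.
\item \textbf{The exact wall and a sharp constant}
(Section~\ref{sec:exact}): for loops with \emph{exposed} gates, a class
containing the rational-damping and gain-schedule benchmarks of \cite{xa},
we characterize the optimal width at vanishing tolerance. No basis beats
Taylor by more than $3+2\sqrt2\approx5.83$, and the gate $1/(1+x^2)$
approaches this ratio. For sigmoid gates the ratio is at most $4.43$.
\item \textbf{A loop where Taylor is optimal} (Section~\ref{sec:loop}): on
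a contracting scalar $\tanh$ loop the ratio is $1$, and the wall has a
closed form. Past the wall, ideal handling of remainder products turns
impossibility into a degree exponential in the horizon, for which we give
upper and lower bounds.
\end{enumerate}

\section{Related work}\label{sec:related}

This section places the results among earlier limits on polynomial
arithmetic and names the sources of our tools.

\paragraph{Polynomial set arithmetic.}
The closest result is \cite[Thm.~1]{xa}, whose lower bound covers Taylor
polynomials of a single gate. Overestimation in Taylor forms is surveyed in
\cite{neumaier}, and Huang et al.\ \cite{huang} study the weaknesses of
zonotope enclosure and splitting for polynomial zonotopes. Convergence
orders at fixed degree on shrinking domains are known for Taylor and
Chebyshev models \cite{bompadre,rajyaguru}. We fix the domain and leave the
degrees free. Chebyshev models \cite{brisebarre,rajyaguru} also store the
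set itself in the Chebyshev basis, so they lie outside our lower bounds. We
know of no earlier width bound that holds for all abstracting polynomials
of all degrees.

\paragraph{Coefficients and analytic continuation.}
The link between monomial coefficient size and analyticity on a disc is
classical; see \cite{shen} for its effect on interpolation and
\cite{demanet} for sharp bounds on continuation from an interval.
Computer-assisted proofs in weighted $\ell^1$ algebras \cite{hungria} yield
analyticity by design, because their remainders are balls of analytic
functions. Here the abstraction errors are bounded only on the real line,
and analyticity has to be deduced. We use the theorems of Koebe, Runge and
Vitali, the two-constants theorem, and Hempel's sharp form of Landau's
theorem \cite{hempel}. The number $3-2\sqrt2$ is known in function theory as
the Bohr radius for subordination to univalent maps \cite{abu}, and it
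comes from the Koebe function here too.

\section{Problem Setup and Preliminaries}\label{sec:setup}

This section defines the computations over which we optimize. We write
$L=\log(1/\eps)$, and $c,C$ denote positive constants that may change from
line to line.

\subsection{Programs and runs}

A \emph{program} $\Pi$ has an input $\xi\in[-w,w]^m$ and computes
\begin{equation}\label{eq:program}
u_j=U_j(\xi,y_1,\dots,y_{j-1}),\qquad y_j=g_j(u_j)
\end{equation}
for $j=1,2,\dots$. Each $U_j$ is a real polynomial. Each gate $g_j$ is
meromorphic on $\mathbb C$, real and finite on $\mathbb R$, and not a
polynomial. Examples are $\tanh$, the logistic function $\sigma$,
$1/(1+x^2)$ and $\sin$. We assume that no argument $u_j$ is a constant
function of $\xi$. The first $K$ gates form the prefix $\Pi_K$. A
discrete-time loop started in a polynomial zonotope is an infinite program.

\begin{definition}[Run]
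A \emph{run} of a finite program at width $w$ assigns to each variable
$v\in\{u_j,y_j\}$ a real polynomial $P_v(\xi)$ and a radius $R_v$ with
$|v-P_v|\le R_v$ on $[-w,w]^m$. It assigns to each gate a real polynomial
$q_j$ and a number $r_j$ with $|g_j-q_j|\le r_j$ on the true range
$u_j([-w,w]^m)$. The run has \emph{tolerance} $\eps$ if all $R_v$ and $r_j$
are at most $\eps$.
\end{definition}

As in \cite{xa}, $w$ is a half-width. Asking for accuracy only on the true
range grants the method perfect range clipping.

\subsection{The coefficient rule}

For $f=\sum_\nu f_\nu\xi^\nu$ put $\|f\|_w=\sum_\nu|f_\nu|w^{|\nu|}$. This is
the absolute sum of the generators in the factors $\xi/w$, and it is
submultiplicative. Remainder symbols $\beta\in[-1,1]$ get weight one. To
enclose $u_j$ or $y_j$, the \emph{coefficient rule} expands
\[
U_j\big(\xi,(P_{y_i}+R_{y_i}\beta_i)_{i<j}\big)
\quad\text{or}\quad
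q_j(P_{u_j}+R_{u_j}\beta)+r_j\beta'
\]
exactly. It keeps any chosen set of monomials free of remainder symbols as
the new polynomial, and takes the norm of the rest as the new radius. Runs
obey this rule unless we say otherwise.

Let $\Delta_w\subset\mathbb C^m$ be the closed polydisc of radius $w$.
Holomorphic on $\Delta_w$ means holomorphic on a neighborhood of it.

\begin{lemma}[Disc conditions]\label{lem:disc}
In a run of tolerance $\eps$, for all $z\in\Delta_w$,
\begin{equation}\tag{D1}\label{eq:D1}
\begin{aligned}
\big|U_j\big(z,(P_{y_i}(z))_{i<j}\big)-P_{u_j}(z)\big|&\le3\eps,\\
\big|q_j(P_{u_j}(z))-P_{y_j}(z)\big|&\le3\eps,
\end{aligned}
\end{equation}
and for all complex $e$ with $|e|\le R_{u_j}$,
\begin{equation}\tag{D2}\label{eq:D2}
\big|q_j(P_{u_j}(z)+e)-P_{y_j}(z)\big|\le3\eps .
\end{equation}
\end{lemma}

\begin{proof}
The norm of the discarded part bounds its value whenever $z\in\Delta_w$ and
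the symbols are complex of modulus at most one. Set all symbols to zero for
\eqref{eq:D1}, and take $R_{u_j}\beta=e$ for \eqref{eq:D2}. This gives both
bounds with $\eps$ in place of $3\eps$.
\end{proof}

Our impossibility proofs use the rule only through \eqref{eq:D1} and
\eqref{eq:D2}, so they cover its common variants. The same evaluation works
when a variable has several independent generators, possibly shared, and
$R_v$ is their absolute sum. It works operation by operation when $q_j$ is
evaluated by the Horner or Clenshaw scheme with a coefficient-sum reduction
after each product. The constant $3$ admits one reduction per variable by
\cite[Prop.~5]{spz}. That enclosure recenters an even monomial at $1/2$ and
charges it $1/2$, while its complex distance from $1/2$ is at most $3/2$.

\begin{definition}[Walls]
The \emph{optimal wall} $\wopt(\Pi_K)$ is the supremum of the widths at
which $\Pi_K$ has runs of arbitrarily small tolerance. The \emph{Taylor
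wall} $\wT(\Pi_K)$ is the same supremum with each $q_j$ a Taylor polynomial
of $g_j$ at the nominal argument $u_j(0)$. For an infinite program, these
walls and the radii defined later are infima over $K$.
\end{definition}

\subsection{Tools from function theory}

The hull of a compact set $X\subset\mathbb C$ is the union of $X$ and the
bounded components of its complement. A polynomial has the same maximum
modulus on $\hull X$ as on $X$. For $f$ holomorphic on $\Delta_w$ let
\[
S(f;w)=\operatorname{dist}\big(f(0),\,\mathbb C\setminus\hull f(\Delta_w)\big).
\]

\begin{lemma}[Classical estimates]\label{lem:tools}
Let $f$ be holomorphic on $\Delta_w$ and $0<\rho<1$.
\begin{enumerate}
\item[(a)] On $\Delta_{\rho w}$ we have
$|f-f(0)|\le4\rho(1-\rho)^{-2}S(f;w)$.
\item[(b)] If $|f|\le M$ on $\Delta_w$ and $|f|\le\eta M$ on $[-w,w]^m$,
with $\eta\le1$, then $|f|\le\eta^{\omega(\rho)}M$ on $\Delta_{\rho w}$,
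where $\omega(\rho)=1-\frac4\pi\arctan\rho$.
\item[(c)] Let $B_\nu,P_\nu$ be holomorphic on an open polydisc. If
$B_\nu\to B\not\equiv0$ and $B_\nu P_\nu$ converges, both locally uniformly,
then $P_\nu$ converges locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict $f$ to a complex line through $0$, parametrized by the unit
disc. If it is not constant there, it maps the open disc into a component
of the interior of the hull. That component is bounded and simply
connected. Its Riemann map $\varphi$ with $\varphi(0)=f(0)$ satisfies
$|\varphi'(0)|\le4S(f;w)$ by Koebe's quarter theorem. Now apply Schwarz's
lemma to $\varphi^{-1}\circ f$, and the growth theorem
$|\varphi(t)-\varphi(0)|\le|\varphi'(0)||t|/(1-|t|)^2$ \cite{duren}.

(b) Write a nonreal $z\in\Delta_{\rho w}$ coordinatewise as
$w\tanh(x+iy)$ with $|y|_\infty\le\arctan\rho$. Apply the three-lines
theorem to $\lambda\mapsto f(w\tanh(x+\lambda y/|y|_\infty))$ on
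$0\le\operatorname{Im}\lambda\le\pi/4$, at $\lambda=i|y|_\infty$.

(c) Through any point there is a complex line on which $B\not\equiv0$, and
on it a small circle around the point that avoids the zeros of $B$. Near
this circle $P_\nu$ converges uniformly. The maximum principle on parallel
discs gives uniform convergence near the point.
\end{proof}

\section{The cap for every basis: real certificates force holomorphy on a
polydisc}\label{sec:cap}

This section proves the basic obstruction and measures it at finite
tolerance.

\subsection{Remainder versus growth}

For a nondegenerate compact interval $J$, let $E_n(g;J)$ be the error of
best uniform approximation of $g$ on $J$ by polynomials of degree at most
$n$. It is positive for every gate and every $n$.

\begin{lemma}[Growth of an abstraction]\label{lem:growth}
Let $q$ be a real polynomial with $|g-q|\le\eps$ on $J\subset[x-b,x+b]$.
If $E_n(g;J)\ge2\eps$ and $S\ge2b$, then on the disc $|t-x|\le S$,
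\[
\max|q|\ge\frac\eps2\Big(\frac Sb\Big)^{n+1},\qquad
\max|q'|\ge\frac\eps{2b}\Big(\frac Sb\Big)^{n}.
\]
For $g=\tanh$ and small $\eps$, one can take $n=\lfloor cL\rfloor$, with $c$
depending only on $J$.
\end{lemma}

\begin{proof}
Write $q=\sum_i\gamma_i(t-x)^i$. The sum of the terms with $i>n$ has modulus
at least $\eps$ somewhere on $J$. Hence $|\gamma_i|b^i\ge\eps2^{n-i}$ for
some $i>n$, and
$|\gamma_i|S^i\ge\eps2^n(S/2b)^{n+1}$. Cauchy's estimates give both bounds.

Now let $p$ be the best approximation to $\tanh$ of degree $n$. Then
$|p|\le2$ on $J$, so $|p|\le C^{n+1}$ on a fixed disc with $J$ and $i\pi/2$
in its interior, by Bernstein's lemma. The function $p\cosh-\sinh$ has
modulus one at $i\pi/2$ and is at most $CE_n$ on $J$. The two-constants
theorem on the disc slit along $J$ gives $E_n\ge e^{-C(n+1)}$. Both tools
are in \cite{ransford}.
\end{proof}

\begin{proposition}[Size of a gate argument]\label{prop:key}
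Fix a gate $g$ with argument $u$ in a run of tolerance $\eps\le1$, and write
$P=P_u$ and $R=R_u>0$. Let $J$ lie in the true range of $u$ and put
$b=1+\max_{t\in J}|t-u(0)|$. If $n\ge1$ and $E_n(g;J)\ge2\eps$, then
\begin{equation}\label{eq:key}
S(P;w)\le b\max\big\{2,\,(6b/R)^{1/n}\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Cauchy's estimate in the variable $e$ of \eqref{eq:D2} gives
$|q'|\le3\eps/R$ on $P(\Delta_w)$. The bound extends to the hull, and so to
the disc of radius $S=S(P;w)$ around $P(0)$. If $S\ge2b$,
Lemma~\ref{lem:growth} with $x=P(0)$ gives
$\frac\eps{2b}(S/b)^n\le3\eps/R$.
\end{proof}

As the tolerance falls, $n$ can be taken as large as we like. So $P$ grows
more slowly than every power of $1/R$, which is too slow to hide a pole.

\begin{theorem}[Basis-independent cap]\label{thm:cap}
Suppose a finite program has a sequence of runs at width $w$ whose
tolerances tend to zero. Then every gate argument $u_j$ extends
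holomorphically to the interior of $\Delta_w$, and $P_{u_j}\to u_j$ locally
uniformly there.
\end{theorem}

The theorem constrains arguments, not outputs. For a single gate the
argument is a polynomial and there is no constraint, in agreement with
\cite[Thm.~1(ii)]{xa}.

\begin{proof}
Use induction on $j$. Each gate is a quotient of entire functions, and the
earlier arguments are holomorphic inside $\Delta_w$. Thus $u_j=A/B$ with
$A,B$ holomorphic there and $B\not\equiv0$. Write $P=P_{u_j}$, $R=R_{u_j}$
and $f=BP-A$. If $R=0$, then $f\equiv0$.

Otherwise fix $\rho<1$ and an integer $n>1/\omega(\rho)$. For all late runs,
Proposition~\ref{prop:key} and Lemma~\ref{lem:tools}(a) give
$|P|\le CR^{-1/n}$ on $\Delta_{\rho w}$, with $C$ independent of the run.
Hence $|f|\le CR^{-1/n}$ on that polydisc, while $|f|\le CR$ on its real
points. Lemma~\ref{lem:tools}(b) yields
\[
|f|\le CR^{\,\omega(\rho)-1/n}\longrightarrow0
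\quad\text{on }\Delta_{\rho^2w}.
\]
Since $\rho$ is arbitrary, $BP\to A$ locally uniformly. By
Lemma~\ref{lem:tools}(c), $P$ has a holomorphic locally uniform limit. It
equals $u_j$ at real points.
\end{proof}

\subsection{Example: two gates at finite tolerance}

The cap is approached at a rate that can be determined.

\begin{theorem}[Two-gate law]\label{thm:two}
Consider $u_1=\xi$, $u_2=y_1$, $g_1=g_2=\tanh$. Let $w(\eps)$ be the supremum
of the widths that admit a run of tolerance $\eps$. There are absolute
constants $c,C$ such that for small $\eps$,
\[
\frac\pi2+\frac cL\;\le\;w(\eps)\;\le\;\frac\pi2+\frac CL .
\]
\end{theorem}

\begin{proof}
Put $d=\pi/2$.

\emph{(i) The upper bound.} Suppose a run exists at a width
$w\ge w_1=d+\delta$, where $\delta=\Gamma/L\le1/2$. The constant $\Gamma$ is
chosen last, and no other constant depends on it. Write $P=P_{u_2}$ and
$R_{u_2}=e^{-\ell}$, so that $L\le\ell<\infty$. Apply \eqref{eq:key} with
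$J=[-\frac12,\frac12]$ and $n=\lfloor cL\rfloor$. Some point of modulus at
most $V=e^{C\ell/L}$ then lies outside $\hull P(\Delta_w)$.

Let $z_1=i(d-\delta)$, and let $\mu$ be a M\"obius map of $\Delta_1$ onto
$\Delta_{w_1}$ with $\mu(0)=z_1$. Then $S(P\circ\mu;1)\le|P(z_1)|+V$. For
$|z|\le d+\delta/2$ put $X=|z-iw_1|/\delta\ge1/2$. We have
\[
1-|\mu^{-1}(z)|^2
=\frac{(w_1^2-|z|^2)(w_1^2-|z_1|^2)}{|w_1^2-\bar z_1z|^2}\ge\frac c{X^2},
\]
because $w_1^2-\bar z_1z=2\delta w_1-\bar z_1(z-iw_1)$. So
Lemma~\ref{lem:tools}(a) gives $|P(z)|\le C(|P(z_1)|+V)X^4$. Also
$|\cosh z|\le C\delta X$. Define
\[
f(z)=\big(P(z)\cosh z-\sinh z\big)\Big(\frac\delta{z-iw_1}\Big)^5 .
\]
Since $\cosh z_1=\sin\delta$, we have
$\delta|P(z_1)|\le C(|f(z_1)|+1)$. Together these estimates give
$|f|\le C(|f(z_1)|+V)$ on $\Delta_{d+\delta/2}$. On the real diameter of
that disc, $|f|\le Ce^{-\ell}$. Lemma~\ref{lem:tools}(b) applies with
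$\omega\ge c\delta$ and gives
\[
|f|\le Ce^{-c\Gamma\ell/L}\big(|f(z_1)|+V\big)\quad\text{on }\Delta_d .
\]
As $\ell/L\ge1$, a large $\Gamma$ makes the prefactor at most $1/(4V)$.
Then $|f|\le(|f(z_1)|+1)/4$ on $\Delta_d$. Taking $z=z_1$ first, we conclude
that $|f|\le1/3$ there. But $|f(id)|=1$, a contradiction.

\emph{(ii) The lower bound.} Let $q_2$ be a Taylor polynomial of degree
$N=O(L)$ with error at most $\eps/2$ on $[-1,1]$. Take $\delta=1/(2N)$ and
$w=d+\delta$. For the first gate we use Euler summation of the nearest
poles. With $T=(d^2-\xi^2)/(2d^2)$,
\[
\tanh\xi=\frac\xi{d^2}\cdot\frac1{1-T}+h(\xi),
\]
where $h$ is holomorphic for $|\xi|<3d$. Here $|T|\le1/2$ on $[-w,w]$,
$\|T\|_w\le1+\delta$, and $w/(3d)<1/2$. Cut the geometric series in $T$ and
the Taylor series of $h$ after $n$ terms. This gives $q_1$ with
$r_1\le C2^{-n}$ and $\|q_1\|_w\le Cn(1+\delta)^n$. If all symbol-free
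monomials are kept, then
\[
R_{y_2}\le\eps/2+C_N\,2^{-n}n^N(1+\delta)^{nN}.
\]
Since $(1+\delta)^N<2$, the run has tolerance $\eps$ for large $n$.
\end{proof}

\section{The exact wall: at most $3+2\sqrt2$ times the Taylor wall for
exposed gates}\label{sec:exact}

This section turns the necessary condition into a characterization. We
need gate outputs to be visible in later arguments.

\subsection{Exposed gates}

\begin{definition}[Exposure]
Gate $j$ is \emph{exposed} in $\Pi_K$ if some real linear combination of
$U_1,\dots,U_K$ equals $Gy_j+H$. Here $G$ and $H$ are polynomials in
$\xi,y_1,\dots,y_{j-1}$, and $G$, evaluated along the program, is not the
zero function of $\xi$.
\end{definition}

A network layer is exposed if the next gate layer has an injective weight
matrix. The rational-damping and gain-schedule systems of \cite{xa} have
the form $\dot x_1=x_2$, $\dot x_2=-x_1-(c_0+c_1g(x_1))x_2$. Number the
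stages of their fourth-order Runge--Kutta steps consecutively. Then
$U_{j+2}=Gy_j+H$, where $G$ is a nonzero multiple of $x_2$ at stage $j$. So
all their gates are exposed, provided no stage velocity vanishes
identically on the initial set.

Let $\whull(\Pi_K)$ be the supremum of the $w$ such that, for all $j\le K$,
the argument $u_j$ is holomorphic on $\Delta_w$ and $\hull u_j(\Delta_w)$
contains no pole of $g_j$. This radius depends only on the dynamics.

\begin{theorem}[Optimal wall]\label{thm:exact}
\emph{(i)} If gates $1,\dots,k$ are exposed in $\Pi_K$, then
$\wopt(\Pi_K)\le\whull(\Pi_k)$.
\emph{(ii)} For every program,
\[
\whull(\Pi_k)\le\min\big\{\wopt(\Pi_k),\,(3+2\sqrt2)\,\wT(\Pi_k)\big\}.
\]
\emph{(iii)} If every gate of an infinite program is exposed in some
prefix, then
\[
\wT\;\le\;\wopt=\whull\;\le\;(3+2\sqrt2)\,\wT .
\]
\emph{(iv)} The constant in (iii) cannot be lowered, even for $m=1$ and the
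single gate type $1/(1+x^2)$.
\end{theorem}

The constructions rest on one lemma, which chooses the polynomials from the
last gate backwards.

\begin{lemma}[Backward choice]\label{lem:build}
Let $w<w'$. Suppose that for each $j\le k$ the argument $u_j$ is holomorphic
on $\Delta_{w'}$, and that $g_j$ is finite on $u_j(\Delta_{w'})$ and is the
uniform limit there of a given sequence of real polynomials. Then members of
these sequences give runs of $\Pi_k$ at width $w$ with arbitrarily small
tolerance.
\end{lemma}

\begin{proof}
Cauchy's estimates give $\|f\|_w\le C\max_{\Delta_{w'}}|f|$. We show by
induction on $j$ that for every $\eta>0$ some run of $\Pi_j$ has
$\|P_v-v\|_w+R_v\le\eta$ for all its variables. First fix $q_j$ with
$r_j+\|q_j\circ u_j-y_j\|_w\le\eta/2$. Then take a run of $\Pi_{j-1}$ with
accuracy $\eta'$, and extend it by keeping all symbol-free monomials.
Polynomial maps are continuous in a submultiplicative norm. So as
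$\eta'\to0$ we get $P_{u_j}\to u_j$, $R_{u_j}\to0$,
$P_{y_j}\to q_j\circ u_j$ and $R_{y_j}\to r_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(i) Necessity.} Take runs of $\Pi_K$ at width $w$ with tolerances
tending to zero. By Theorem~\ref{thm:cap}, all $P_{u_i}$ converge locally
uniformly inside $\Delta_w$. For $j\le k$, exposure and \eqref{eq:D1} give
\[
G\,P_{y_j}=\sum_i\lambda_iP_{u_i}-H+O(\eps)\quad\text{on }\Delta_w,
\]
with $G,H$ evaluated at $z,P_{y_1},\dots,P_{y_{j-1}}$. By induction on $j$
and Lemma~\ref{lem:tools}(c), $P_{y_j}$ converges locally uniformly too.

Fix $w_1<w_2<w$. By \eqref{eq:D1}, the polynomials $q_j$ are bounded on
$P_{u_j}(\Delta_{w_2})$, uniformly over the runs. Put $X=u_j(\Delta_{w_1})$.
Through each $z\in\Delta_{w_1}$ passes a complex line on which $u_j$ is not
constant. Rouch\'e's theorem on that line shows that a fixed neighborhood of
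$u_j(z)$ lies in $P_{u_j}(\Delta_{w_2})$ for all late runs. By compactness,
the late $q_j$ are uniformly bounded on a neighborhood of $X$. By the
maximum principle, they are uniformly bounded on a connected neighborhood
of $\hull X$. They converge to $g_j$ on the nondegenerate interval
$u_j([-w_1,w_1]^m)\subset X$. Vitali's theorem gives a holomorphic limit on
the neighborhood, and it equals $g_j$ by the identity theorem. So $\hull X$
contains no pole, and $w_1\le\whull(\Pi_k)$.

\emph{(ii) Sufficiency.} Let $w'<\whull(\Pi_k)$. By Runge's theorem, $g_j$
is a uniform limit of polynomials on $\hull u_j(\Delta_{w'})$. This set is
symmetric about the real axis, so the polynomials can be taken real.
Lemma~\ref{lem:build} gives $\wopt(\Pi_k)\ge w'$.

Let $d_j\le\infty$ be the distance from $u_j(0)$ to the poles of $g_j$. Then
$S(u_j;w')\le d_j$. For $\rho<3-2\sqrt2$ we have $4\rho<(1-\rho)^2$, so
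Lemma~\ref{lem:tools}(a) gives $|u_j-u_j(0)|<d_j$ on $\Delta_{\rho w'}$. The
Taylor polynomials of $g_j$ therefore converge uniformly on
$u_j(\Delta_{\rho w'})$, and Lemma~\ref{lem:build} gives
$\wT(\Pi_k)\ge\rho w'$.

\emph{(iii) Infinite programs.} Take infima over prefixes in (i) and (ii).

\emph{(iv) Sharpness.} Fix $3-2\sqrt2<w_0<\rho<1$. The function
$\varphi(z)=((1+z)/(1-z))^2$ maps the open unit disc onto
$\mathbb C\setminus(-\infty,0]$, and $\varphi(w_0)>2$. Choose a Taylor
polynomial $p$ of $\varphi$ such that $p(w_0)>2$ and $p(\Delta_\rho)$ misses
$(-\infty,0]$. With $g(x)=1/(1+x^2)$ and $M$ large, consider the loop
\[
u_1=Mp(\xi),\qquad u_{j+1}=g(u_j)/4 .
\]
All its gates are exposed. The set $u_1(\Delta_\rho)$ has distance more than
$2$ from $(-\infty,0]$, so its hull misses $\pm i$. On $\Delta_\rho$ we have
$|y_1|\le1/3$, and by induction $|u_j|\le1/2$ for $j\ge2$. Thus
$\wopt=\whull\ge\rho$.

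The error of the degree-$N$ Taylor polynomial of $g$ at $u_1(0)=M$ is
\[
\operatorname{Im}\Big[\frac1{x-i}\Big(\frac{x-M}{i-M}\Big)^{N+1}\Big].
\]
For large $M$, the range $u_1([-w_0,w_0])$ contains two points $x$ with
$x-M>|i-M|$. At these points the bracket has modulus at least $1/|x-i|$. Its
two phases differ by an angle that is independent of $N$ and is not a
multiple of $\pi$. The larger of the two errors is therefore bounded below
uniformly in $N$, and $\wT\le w_0$. Let $w_0\to3-2\sqrt2$ and $\rho\to1$.
\end{proof}

\subsection{Sigmoid loops and networks}

Sigmoid gates have so many poles that avoiding them is already a strong
constraint. This improves the constant and removes the need for injective
layers.

\begin{corollary}[Sigmoid gates]\label{cor:sigmoid}
Let every gate be $\sigma$ or $\tanh$.
\emph{(i)} In Theorem~\ref{thm:exact}(ii) and (iii), $3+2\sqrt2$ can be
replaced by $4.43$.
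\emph{(ii)} Let $\Pi$ be a feedforward network with layers
$u^{(k+1)}=W_ky^{(k)}+b_k$ of any sizes, and let $\Pi'$ omit its last gate
layer. If each $W_k$ avoids a proper linear subspace determined by the
preceding layers, then $\wopt(\Pi)\le4.43\,\wT(\Pi')$.
\end{corollary}

\begin{proof}
Define $\wpole\ge\whull$ in the same way as $\whull$, with the image in
place of its hull. We claim that $\wpole\le4.43\,\wT$, which proves (i).

Hempel's theorem \cite{hempel} states that a holomorphic function $F$ on the
unit disc that omits $0$ and $1$ satisfies
\[
(1-|t|^2)\,|F'(t)|\le2|F(t)|\big(\big|\log|F(t)|\big|+A\big),
\]
where $A=\Gamma(1/4)^4/(4\pi^2)=4.3768\ldots$. Let $w'<\wpole$, and let $u$
be the argument of a logistic gate, restricted to a complex line through
$0$ in $\Delta_{w'}$ and parametrized by the unit disc. For a $\tanh$ gate,
use twice the argument. Then $F=-e^u$ omits $0$ and $1$, so
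$(1-|t|^2)|u'|\le2(|u|+A)$. Gronwall's inequality along a radius gives, for
$|t|\le\rho$,
\[
|u(t)-u(0)|\le\frac{2\rho}{1-\rho}\big(|u(0)|+A\big).
\]
By Cauchy--Schwarz, $|u(0)|+A$ is at most $\sqrt{1+A^2/\pi^2}<1.715$ times
the pole distance $\sqrt{u(0)^2+\pi^2}$. For $\rho=1/4.43$ the image thus
stays inside the Taylor disc, and Lemma~\ref{lem:build} proves the claim.

For (ii), let $p_k$ be $\wpole$ of the first $k$ layers, with $p_0=\infty$.
If $p_k<p_{k-1}$, then $u^{(k)}$ is holomorphic on $\Delta_{p_k}$, and one of
its coordinates meets a pole at some $\zeta\in\Delta_{p_k}$. The matrices
$W$ for which $Wy^{(k)}$ is bounded near $\zeta$ form a proper subspace. If
$W_k$ avoids it, an argument of layer $k+1$ is singular at $\zeta$, and
Theorem~\ref{thm:cap} gives $\wopt(\Pi)\le p_k$. If $\wpole(\Pi')$ is
finite, apply this to the first $k$ with $p_k=\wpole(\Pi')$. Otherwise
$\wT(\Pi')=\infty$ by the claim.
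\end{proof}

\section{A contracting loop on which Taylor is optimal}\label{sec:loop}

This section solves one loop in closed form and tests the natural repair of
the arithmetic. The loop is a single neuron with an uncertain constant
input:
\begin{equation}\label{eq:loop}
u_1=\xi,\qquad u_{j+1}=a\tanh u_j+\xi,\qquad0<a<1 .
\end{equation}
For each real $\xi$ it contracts the whole real line at rate $a$.

The repair is to pass remainders through a gate by its Lipschitz constant.
The \emph{mean-value rule} takes $P_{y_j}$ to be a truncation of
$q_j\circ P_{u_j}$ and sets
\[
R_{y_j}=R_{u_j}+r_j+\|q_j\circ P_{u_j}-P_{y_j}\|_w ,
\]
with $r_j$ valid on the real range of $P_{u_j}$ as well. This rule escapes
\eqref{eq:D2}, but its order reduction still obeys \eqref{eq:D1}.

Put $t_1(s)=s$ and $t_{j+1}(s)=s+a\tan t_j(s)$. Let $s_0=\infty$, and let
$s_j$ be the least positive solution of $t_j(s)=\pi/2$. Finally put
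\begin{equation}\label{eq:wstar}
w_*=\max_{0\le t<\pi/2}(t-a\tan t)=\arccos\sqrt a-\sqrt{a(1-a)} .
\end{equation}

\begin{theorem}[Wall and degree of the loop]\label{thm:loop}
The $s_j$ decrease to $w_*$. The following hold for \eqref{eq:loop} and all
$\eps\le\eps_0$, with $\eps_0,c,C$ depending only on $a$, $w$ and $k$.
\begin{enumerate}
\item[(i)] If $w<w_*$, Taylor abstractions and enclosures of degree at most
$CL$ achieve tolerance $\eps$ at every horizon.
\item[(ii)] $\wopt=\wT=w_*$.
\item[(iii)] Let $w>s_k$ and $K\ge k\ge1$. Every run of $\Pi_K$ with
tolerance $\eps$ that satisfies \eqref{eq:D1}, however its radii are
computed, has $\deg P_{y_K}\ge(cL)^{K-k+1}$.
\item[(iv)] Let $w<s_{k-1}$ and $K\ge k\ge1$. The mean-value rule achieves
tolerance $\eps$ on $\Pi_K$ with all degrees at most $(CL)^{K-k+1}$.
\end{enumerate}
\end{theorem}

Under the mean-value rule, the exponent of $L$ thus rises by one each time
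$w$ crosses one of $s_{K-1},\dots,s_1$. For $a=1/2$ the first thresholds are
about $1.57$, $0.92$, $0.67$ and $0.55$, and the wall is
$w_*=\pi/4-1/2\approx0.285$. This is less than a fifth of the pole distance.

\begin{proof}
By induction, $t_j$ has nonnegative Taylor coefficients and radius of
convergence $s_{j-1}$, and it increases from $0$ to $\infty$ on
$[0,s_{j-1})$. So $s_j<s_{j-1}$. Let $t_*=\arccos\sqrt a$ be the maximizer in
\eqref{eq:wstar}. If $s\le w_*$, then $t_j(s)\le t_*$ for all $j$. If
$s>w_*$, then $t_{j+1}-t_j\ge s-w_*$ as long as $t_j<\pi/2$. Hence
$s_j\downarrow w_*$. Moreover $u_j(\xi)=-i\,t_j(i\xi)$. Thus $u_j$ is
holomorphic for $|\xi|<s_{j-1}$, and $y_j$ and $u_{j+1}$ have a pole at
$is_j$.

\emph{(i) The Taylor run.} Choose $w<w'<w_*$ and
$\vartheta<\vartheta'<t_*$ with $w'+a\tan\vartheta\le\vartheta$. Use the
Taylor polynomial $q$ of degree $D$ on $[-\vartheta',\vartheta']$, and
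truncate at degree $D$. The absolute coefficients of $\tanh$ are those of
$\tan$, so $\|q\circ P\|_{w'}\le\tan\|P\|_{w'}$. By induction
$\|P_{u_j}\|_{w'}\le\vartheta$. Truncation then costs at most
$(w/w')^D\tan\vartheta$, and $r_j\le Ce^{-cD}$. While
$R_{u_j}\le\vartheta'-\vartheta$, the argument stays in
$[-\vartheta',\vartheta']$ and the terms containing $\beta$ have norm at most
$R_{u_j}\sec^2\vartheta'$. So
\[
R_{u_{j+1}}=aR_{y_j}\le a\sec^2\vartheta'\,R_{u_j}+Ce^{-cD}.
\]
Since $a\sec^2\vartheta'<1$ and $R_{u_1}=0$, all radii are $O(e^{-cD})$ for
large $D$, uniformly in $j$.

\emph{(ii) The wall.} Part (i) gives $\wT\ge w_*$. The pole of $u_{j+1}$ and
Theorem~\ref{thm:cap} give $\wopt\le s_j$ for every $j$.

\emph{(iii) The degree lower bound.} Fix $\rho_0$ with
$s_k<\rho_0<\min(w,s_{k-1})$. For $0\le l\le K-k$ put
\[
\rho_l=w-2^{-l}(w-\rho_0),\qquad M_l=\max_{\Delta_{\rho_l}}|P_{y_{k+l}}| .
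\]
We show that $\log M_l\ge(c_1L)^{l+1}$ for a small constant $c_1$. The
function $P_{y_k}\cosh u_k-\sinh u_k$ is holomorphic on $\Delta_{\rho_0}$. It
is at most $C\eps$ on the real diameter and has modulus one at $is_k$.
Lemma~\ref{lem:tools}(b) gives $M_0\ge\eps^{-c}$, which is the case $l=0$.

Assume the claim for $l<K-k$, and write $P=P_{u_{k+l+1}}$ and $q=q_{k+l+1}$.
We have $|P(0)|\le\eps$, and \eqref{eq:D1} shows that $|P-P(0)|$ reaches
$aM_l/2$ on $\Delta_{\rho_l}$. By Lemma~\ref{lem:tools}(a),
\[
S:=S(P;\rho_{l+1})\ge c\,4^{-l}M_l .
\]
By \eqref{eq:D1} again, $|q|\le M_{l+1}+3\eps$ on
$\hull P(\Delta_{\rho_{l+1}})$. The true range of every argument contains
$J=[-w,w]$, so take $b=w+1$. For small $\eps$ the induction hypothesis gives
$S/b\ge M_l^{1/2}\ge2$, uniformly in $l$. Lemma~\ref{lem:growth} yields
\[
M_{l+1}+3\eps\ge\tfrac12\,\eps\,M_l^{\,cL/2}.
\]
With $c_1\le c/4$ and $\eps$ small, this implies
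$\log M_{l+1}\ge c_1L\log M_l$, and the claim follows.

Finally $|P_{y_K}|\le2$ on $[-w,w]$. If its degree is $D$, Bernstein's lemma
gives $M_{K-k}\le2(1+\sqrt2)^D$, which proves the bound.

\emph{(iv) The degree upper bound.} Since $R_{u_{j+1}}=aR_{y_j}$, it suffices
that each gate contributes at most $(1-a)\eps$ in abstraction and truncation
error. Fix $w<w'<s_{k-1}$. For $j<k$ use Taylor polynomials of degree $O(L)$
and truncate at degree $O(L)$. As in (i),
$\|P_{u_j}\|_{w'}\le t_j(w')<\pi/2$, so both errors are small enough, and
$\|P_{u_k}\|_{w'}\le t_k(w')<\infty$.

For $j\ge k$ use a Chebyshev interpolant $q$ on $[-w-2,w+2]$. Degree $O(L)$
suffices \cite[Thm.~8.2]{atap}, and its coefficients are at most $e^{O(L)}$
by Bernstein's lemma. Hence $\|q\circ P_{u_k}\|_{w'}\le e^{O(L)}$, and
$P_{y_k}$ can still be truncated at degree $O(L)$. After that, truncate
nothing. Each of the remaining $K-k$ gates multiplies the degree by $O(L)$.
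\end{proof}

The sets themselves are easy to represent. From
$|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$ we get
$|\operatorname{Im}u_j|\le t_*$ whenever $|\operatorname{Im}\xi|\le w_*$. So
the $y_j$ are holomorphic and uniformly bounded on one strip. At every fixed
width they have polynomial approximations of degree $O(L)$ and error $\eps$,
independently of the horizon. Parts (ii) and (iii) say that beyond $w_*$ no
choice of abstractions leads the arithmetic to them.

\section{Scope and Limits}\label{sec:limits}

Three boundaries apply to the results.

\emph{(i) The arithmetic.} The lower bounds need \eqref{eq:D1}, and all but
Theorem~\ref{thm:loop}(iii) need \eqref{eq:D2}. They do not cover splitting,
reparametrizing the input factors, storing sets in the Chebyshev basis, or
bounding discarded polynomials by their real range. We derived the
conditions from the stated reduction rules and have not checked them against
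the code of \cite{xa}. Gates with branch points, such as softplus, are not
covered.

\emph{(ii) The tolerance.} Our walls ask for small remainders on every
variable. The system walls measured in \cite{xa} use a fixed divergence
threshold and low degrees, and we do not predict their values. A coarse
specification may be provable beyond $\wopt$. The loop \eqref{eq:loop} does
show that a ceiling common to all bases can arise with a scalar state, where
no rotation causes wrapping.

\emph{(iii) The constructions.} Lemma~\ref{lem:build} uses tight real ranges
and gives no degree bound. The comparisons for finite programs omit the last
gates, where the scalar gain of \cite{xa} remains unbounded. We do not claim
that the constant $4.43$ is sharp.

\section{Conclusion}

A Chebyshev abstraction removes the width cap of one gate. Under
coefficient-sum arithmetic and at vanishing tolerance, a second gate can
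bring it back, whatever polynomials are used. For loops with exposed
meromorphic gates, the most that a change of abstraction can gain over
Taylor is exactly the factor $3+2\sqrt2$, and on a contracting $\tanh$ loop
it gains nothing. In that setting, an unbounded gain requires changing more
than the abstraction.

\end{document}
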